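# Minimax Estimation in the Multilevel Main Effects Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct estimators of the global and local common components in the multilevel main effects matrix factor model (MMEFM) of Liu, Lam and Cen (2026). Under the hypotheses of their theorem on global loadings and factors, our bounds are smaller than theirs by a factor at least of the order of the smallest matrix dimension. For pervasive factors and dimensions comparable to the sample size $T$, the squared errors fall from $T^{-1}$ or worse to $T^{-2}$, which we prove to be minimax. Long memory does not affect these rates, and global and local factors may be correlated. For Gaussian data we also determine the minimax rate when the global column space approaches the local one. This identifies when the earlier rate $T^{-1}$ cannot be improved.

*Key words and phrases:* Block term decomposition; heterogeneous factor strength; long memory; minimax rate; phase transition.

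## 1 Introduction

Economic and financial data often arrive as several matrix time series, such as one stock-by-indicator panel for each sector. For a single series of $T$ matrices of size $p\times q$, estimation by projection is well understood (Yu et al., 2022; Han et al., 2024). With pervasive factors, Yu et al. (2022) estimate the row loading space with squared error of order $(Tq)^{-1}+(pq)^{-2}+(Tp)^{-2}$.

With several series, global factors must be separated from local ones, and the known rates are slower. Methods for grouped vector series give $T^{-1}+(pq)^{-1}$ after vectorization (Hu et al., 2025; Kong et al., 2026). Zhang et al. (2025) introduced the multilevel matrix factor model. Theorem 1 of their arXiv version, with which we compare, gives the rate $T^{-1}$ and describes it as optimal. Cen (2025) treats a related model for tensors of different orders.

The closest work is Liu, Lam and Cen (2026), hereafter LLC. They add main effects, allow long memory and unequal factor strengths, and estimate one global factor series for all groups. For pervasive factors, their Theorem 8 bounds the relative squared errors of this series and of its loadings by $R(T,d)+1/\max(p,q)$. Here $d$ is the largest memory parameter, and $R(T,d)$ equals $T^{-1}$, $T^{-1}\log T$ or $T^{4d-2}$ according as $d<1/4$, $d=1/4$ or $1/4<d<1/2$.

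The term $R(T,d)$ is the cost of separating the two levels through sample covariances. We separate them through the shape of the loadings instead. This gives explicit estimators that improve Theorem 8 of LLC throughout its range and need fewer assumptions (Theorems 1 and 2, Corollary 3). With pervasive factors they attain the single-series rate quoted above. For $p\asymp q$ and $T\lesssim p^3$, the relative squared errors are as follows.

| Target | LLC | This paper | Lower bound |
|---|---|---|---|
| Global and local loading spaces | $R(T,d)$ | $(Tp)^{-1}$ | $(Tp)^{-1}$ |
| Aligned global loadings | $R(T,d)+p^{-1}$ | $(Tp)^{-1}$ | $(Tp)^{-1}$ |
| Global factors | $R(T,d)+p^{-1}$ | $p^{-2}$ | $p^{-2}$ |

Our second contribution concerns the assumption, made in both earlier matrix papers, that global and local loading spaces are separated. Let $\theta$ measure how far the global column space is from lying inside the local one. Theorem 6 shows that, for pervasive Gaussian factors and Gaussian noise, the minimax rate for the global row space is
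$$\frac1{Tq}+\min\Big\{\frac1T,\ \frac1{Tpq\theta^2}+\frac{q}{(Tpq\theta^2)^2}\Big\}.$$
It is attained without knowledge of $\theta$.

Several ingredients are borrowed. Each group's signal is a block term decomposition in the sense of De Lathauwer (2008). Splitting blocks by approximately solving a commutation equation follows Maehara and Murota (2011), Cai and Li (2021) and Chandra et al. (2024). Our refinement adapts iterative projection, and our alignment is a weighted form of that in LLC.

Section 2 fixes notation, Section 3 gives the model and estimators, and Section 4 states the results. The Supplementary Materials contain one further algorithm and all proofs.

## 2 Notations

For a matrix $A$, we write $A'$ for its transpose, $A^+$ for its pseudoinverse, and $\|A\|$ and $\|A\|_F$ for its spectral and Frobenius norms. Its singular values are $\sigma_1(A)\ge\dots\ge\sigma_{\min}(A)$. The orthogonal projector onto $\mathrm{col}(A)$ is $P_A$, and $P_A^\perp=I-P_A$. We set $\mathcal D(A,B)=\|P_A-P_B\|$ and $M_p=I_p-p^{-1}1_p1_p'$.

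A bold letter collects a series, as in $\mathbf X=(\mathrm{vec}\,X_1,\dots,\mathrm{vec}\,X_T)$. A matrix is $O(x)$ if its spectral norm is $\lesssim x$. Between positive definite matrices, $\asymp$ refers to the Loewner order.

We use the following standard facts without comment.

- For spaces of equal dimension, $\mathcal D(A,B)=\|P_A^\perp P_B\|$. Any orthonormal basis of one space is within $\sqrt2\,\mathcal D(A,B)$ of an orthonormal basis of the other.
- If $A$ has rank $k$ and $\hat U$ holds the leading $k$ left singular vectors of $A+\Delta$, then $\mathcal D(\hat U,A)\le2\|\Delta\|/\sigma_k(A)$.
- The same holds, up to a constant, for eigenspaces of symmetric matrices, with the eigengap in place of $\sigma_k(A)$ (the Davis–Kahan theorem).

## 3 Model and Estimation

For groups $m=1,\dots,M$ and times $t=1,\dots,T$, the MMEFM is
$$Y_t^{(m)}=\mu_t^{(m)}1_{p_m}1_{q_m}'+\alpha_t^{(m)}1_{q_m}'+1_{p_m}\beta_t^{(m)\prime}+Q_mG_tJ_m'+R_mF_t^{(m)}C_m'+E_t^{(m)} .$$
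The global factor $G_t$ is $k_r\times k_c$ and the local factor $F_t^{(m)}$ is $k_r^{(m)}\times k_c^{(m)}$. These ranks are positive, fixed and known, $M\ge2$ is fixed, and $T,p_m,q_m\to\infty$.

All loading matrices have full column rank and zero column sums. Double centring therefore removes the main effects, whatever their structure:
$$X_t^{(m)}:=M_{p_m}Y_t^{(m)}M_{q_m}=Q_mG_tJ_m'+R_mF_t^{(m)}C_m'+M_{p_m}E_t^{(m)}M_{q_m}.$$
The main effects can be estimated as in LLC, and we do not discuss them further.

When one group is considered we drop $m$. We then write $(r_1,\ell_1)=(k_r,k_c)$ and $(r_2,\ell_2)=(k_r^{(m)},k_c^{(m)})$, and
$$r=r_1+r_2,\quad \ell=\ell_1+\ell_2,\quad k_i=r_i\ell_i,\quad K=k_1+k_2,\quad n=p+q+T .$$

### 3.1 Identification

Suppose that $(Q,R)$ and $(J,C)$ have full column rank. Let $A$ act on $\mathrm{col}(Q,R)$ and $B$ on $\mathrm{col}(J,C)$, and suppose that $A\Lambda=\Lambda B'$ for every matrix $\Lambda$ of the form $QGJ'+RFC'$.

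Taking $\Lambda=uv'$ with nonzero $u\in\mathrm{col}(Q)$ and $v\in\mathrm{col}(J)$ gives $(Au)v'=u(Bv)'$. Hence $Au=\gamma_1u$ and $Bv=\gamma_1v$, for a scalar $\gamma_1$ that can depend on neither $u$ nor $v$. Likewise $A$ and $B$ act as one scalar $\gamma_2$ on $\mathrm{col}(R)$ and $\mathrm{col}(C)$. Conversely, every such pair solves the equations.

The solutions with $\mathrm{tr}A=r_1\gamma_1+r_2\gamma_2=0$ therefore form a line. The eigenspaces of any nonzero point on this line are the four loading spaces. The other groups are needed only to decide which of the two blocks is global.

### 3.2 Estimation

Steps 1 and 2 are run in each group. Estimators are defined arbitrarily if a required inverse does not exist.

1. (Splitting) Fold the leading $K$ left singular vectors of $\mathbf X$ into $p\times q$ matrices $\hat\Lambda_1,\dots,\hat\Lambda_K$. Let $\hat{\mathsf U}$ hold the leading $r$ eigenvectors of $\sum_j\hat\Lambda_j\hat\Lambda_j'$, and $\hat{\mathsf V}$ the leading $\ell$ eigenvectors of $\sum_j\hat\Lambda_j'\hat\Lambda_j$. With $\tilde\Lambda_j=\hat{\mathsf U}'\hat\Lambda_j\hat{\mathsf V}$, let $(\hat A,\hat B)$ minimize
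$$\sum_j\|A\tilde\Lambda_j-\tilde\Lambda_jB'\|_F^2\quad\text{subject to}\quad \mathrm{tr}A=0,\ \ \|A\|_F^2+\|B\|_F^2=1. \tag{3.1}$$
This is an eigenvector problem of fixed size. Take the invariant subspaces of $\hat A$ and $\hat B$ for the eigenvalues with positive real part. Map them back by $\hat{\mathsf U}$ and $\hat{\mathsf V}$, and choose orthonormal bases $\hat U_1,\hat V_1$. The eigenvalues with negative real part give $\hat U_2,\hat V_2$. Until Step 3 the order of the blocks is arbitrary, and $r_i,\ell_i$ denote their dimensions.

2. (Refinement) With $\hat U=(\hat U_1,\hat U_2)$, form the dual basis $(\hat U_1^\dagger,\hat U_2^\dagger)=\hat U(\hat U'\hat U)^{-1}$, and similarly $\hat V_i^\dagger$. Compute the scores
$$\hat Z_{it}=\hat U_i^{\dagger\prime}X_t\hat V_i^\dagger .$$
Stack $\hat{\mathbf Z}_1$ on $\hat{\mathbf Z}_2$ to obtain $\hat{\mathbf Z}$, and partition $\hat{\mathbf Z}^+=(\hat W_1,\hat W_2)$ accordingly. Let the unit vectors $z_i$ and $y_i$ minimize $\|\hat W_i(z\otimes I_{r_i})\|_F$ and $\|\hat W_i(I_{\ell_i}\otimes y)\|_F$. Replace $\hat U_i$ and $\hat V_i$, for both $i$ at once, by orthonormal bases for the columns of
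$$\{(\hat V_i^\dagger z_i)'\otimes I_p\}\mathbf X\hat W_i(z_i\otimes I_{r_i})\quad\text{and}\quad\{I_q\otimes(\hat U_i^\dagger y_i)'\}\mathbf X\hat W_i(I_{\ell_i}\otimes y_i). \tag{3.2}$$
Perform $3\lceil\log n\rceil$ such sweeps, then recompute the dual bases and scores.

3. (Labelling) Choose $(i_1,\dots,i_M)\in\{1,2\}^M$ to minimize $\sum_m\mathcal D(\hat{\mathbf Z}_{i_m}^{(m)\prime},\hat{\mathbf Z}_{i_1}^{(1)\prime})$. Renumber block $i_m$ of group $m$ as block 1. In each group set $(\hat Q_m,\hat J_m,\hat R_m,\hat C_m)=(\hat U_1,\hat V_1,\hat U_2,\hat V_2)$ and $\hat F_t^{(m)}=\hat Z_{2t}^{(m)}$.

4. (Alignment) For a reference group $m_0$, set $\hat G_t=\hat Z_{1t}^{(m_0)}$ and $\hat\Xi_m=\hat{\mathbf Z}_1^{(m)}\hat{\mathbf G}^+$. With $\Sigma=(\sum_t\hat G_t'\hat G_t)\otimes(\sum_t\hat G_t\hat G_t')$, let $(\hat\Xi_{J},\hat\Xi_{Q})$ minimize
$$\|(\Xi_J\otimes\Xi_Q-\hat\Xi_m)\Sigma^{1/2}\|_F .$$
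One singular value decomposition solves this problem (Van Loan, 2000). Set $\tilde Q_m=\hat Q_m\hat\Xi_Q$ and $\tilde J_m=\hat J_m\hat\Xi_J$.

**Remark 1.** The scores remove the other block on both sides, so what remains of it is a product of two estimation errors. Regressing on the scores puts strong and weak factors on one scale. For these two reasons no condition number enters Theorem 1.

## 4 Assumptions and Theoretical Results

### 4.1 Assumptions

Let $\Phi_m$ be $\mathbf G$ stacked on $\mathbf F_m$. Define the signal strengths
$$S_m=\sigma_{\min}^2(Q_m)\sigma_{\min}^2(J_m),\qquad L_m=\sigma_{\min}^2(R_m)\sigma_{\min}^2(C_m),\qquad s_m=\min(S_m,L_m).$$

**(E)** (Errors) We have $E_t^{(m)}=Q_{e,m}G_{e,t}J_{e,m}'+R_{e,m}F_{e,t}^{(m)}C_{e,m}'+\Sigma_{\epsilon,m}\circ\epsilon_t^{(m)}$, where $\circ$ is the entrywise product.

- The four error loadings have boundedly many columns, each of bounded $\ell_1$ norm, and $\Sigma_{\epsilon,m}$ has bounded entries.
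- Each of the processes $G_{e,t}$, $F_{e,t}^{(m)}$ and $\epsilon_t^{(m)}$ has the form $\sum_{w\ge0}a_w\xi_{t-w}$, with its own innovations and its own scalar coefficients. These satisfy $\sum a_w^2=1$ and $\sum|a_w|\lesssim1$.
- All innovation entries are independent of each other and of the factors. They have mean 0, variance 1 and bounded fourth moments.
- For $m\ne m'$, either $Q_{e,m}Q_{e,m'}'=0$ or $J_{e,m}J_{e,m'}'=0$.

**(F)** (Factors) The singular values of $T^{-1/2}\Phi_m$ are $\asymp_P1$, and each column of $\Phi_m$ is $O_P(1)$. Also $\max_m\mathcal D(\mathbf F_m',\mathbf F_1')\asymp_P1$.

**(L)** (Loadings) We have $\|Q_m\|^2+\|R_m\|^2\lesssim p_m$ and $\|J_m\|^2+\|C_m\|^2\lesssim q_m$. The norms $\|P_{Q_m}P_{R_m}\|$ and $\|P_{J_m}P_{C_m}\|$ are bounded away from 1.

**(R)** (Signal strength) For each $m$, $p_mq_m+T=o(Ts_m)$.

Assumption (E) restates (E1) and (E2) of LLC, and the last part of (L) is the separation condition in their (S1). Assumption (F) imposes no stationarity, memory or uncorrelatedness condition. Its last part only prevents the local factor space from being shared by all groups. We need no counterpart of their projection condition (L2) or their dominance condition (R2).

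### 4.2 Rate of convergence for estimators

With $n_m=p_m+q_m+T$, the second-order terms in our bounds are
$$\omega_m=\frac{p_mq_mT+n_m^2}{Ts_m},\qquad \psi_m=\frac{(p_m+q_m)(p_m+q_m+\omega_m)}{Ts_m}.$$
Under (R) we have $\omega_m=o(n_m)$. If $p_m\asymp q_m\asymp T$, then $\omega_m=o(p_m)$ and $\psi_m=o(1)$, so both terms are negligible at all strengths that (R) permits.

**Theorem 1 (Global and local loading spaces).** *Under (E), (F), (L) and (R), for each $m$,*
$$\|P^\perp_{\hat Q_m}Q_m\|^2=O_P\Big(\frac{p_m+\omega_m}{T\|J_m\|^2}\Big),\qquad \mathcal D^2(\hat Q_m,Q_m)=O_P\Big(\frac{p_m+\omega_m}{T\sigma_{\min}^2(Q_m)\|J_m\|^2}\Big).$$
*The same bounds hold with $(Q_m,J_m,p_m)$ replaced by $(J_m,Q_m,q_m)$, $(R_m,C_m,p_m)$ or $(C_m,R_m,q_m)$.*

**Theorem 2 (Global factors and aligned loadings).** *Let the same assumptions hold and fix any $m_0$. There are asymptotically orthogonal matrices $H_Q,H_J$ such that, with $a=H_Q'(Q_{m_0}'Q_{m_0})^{1/2}$ and $b=H_J'(J_{m_0}'J_{m_0})^{1/2}$,*
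$$\|\hat G_t-aG_tb'\|_F^2=O_P(1+\psi_{m_0}). \tag{4.1}$$
*This holds for each $t$ and for the average over $t$. The analogous bound holds for $\hat F_t^{(m)}$. Moreover, with $\kappa_m=\|Q_mQ_{m_0}^+\|^2\|J_mJ_{m_0}^+\|^2$,*
$$\|(\tilde J_mb)\otimes(\tilde Q_ma)-J_m\otimes Q_m\|_F^2=O_P\Big(\frac{p_m+q_m+\omega_m+\kappa_m\omega_{m_0}}{T}\Big). \tag{4.2}$$

We state (4.2) for the Kronecker product because a scalar can be moved freely between $Q_m$ and $J_m$. Theorem 8 of LLC bounds the loss in (4.1) by a quantity $\Delta_G$. Its loading bound $\Delta_{K,m}$ is also derived for the Kronecker product, in the normalization used next.

**Corollary 3 (Comparison with LLC).** *The hypotheses of Theorem 8 of LLC imply (E), (F), (L) and (R). Under those hypotheses, with $\underline p=\min_m\min(p_m,q_m)$,*
$$\|\hat G_t-aG_tb'\|_F^2=O_P(\Delta_G/\underline p),\qquad \|\tilde J_m\otimes\tilde Q_m-(J_mb^{-1})\otimes(Q_ma^{-1})\|_F^2=O_P(\Delta_{K,m}/\underline p).$$

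For very long series, $\omega_m$ dominates $p_m$ in Theorem 1. Another group $m'\neq m$ can then serve as an instrument. Let $\check Q_m$ hold the leading $k_r$ left singular vectors of the matrix whose side-by-side blocks are
$$\sum_t(\hat{\mathbf Z}_1^{(m')})_{jt}\,X_t^{(m)}\hat V_1^\dagger,\qquad j=1,\dots,k_rk_c,$$
where $\hat V_1^\dagger$ is taken from group $m$.

**Theorem 4 (Long series).** *Assume (E), (F), (L), and $s_m\asymp p_mq_m$ in every group. Suppose that $T\gtrsim p_m+q_m$ and $\|T^{-1}\mathbf F_m\Phi_{m'}'\|^2=O_P(\rho_T)$ for some $\rho_T\ge T^{-1}$. Then*
$$\mathcal D^2(\check Q_m,Q_m)=O_P\Big(\frac1{Tq_m}+\frac{\rho_T}{p_mq_m}\Big).$$

For the factor processes of LLC, their Lemma 2 gives $\rho_T=R(T,d)$. So for pervasive factors with $d<1/4$, Theorems 1 and 4 together give the rate $(Tq_m)^{-1}$ whenever $q_m\lesssim Tp_m^2$.

### 4.3 Lower bounds

In the *Gaussian model*, all entries of $G_t$, $F_t^{(m)}$ and $E_t^{(m)}$ are independent $N(0,1)$ variables. The main effects are independent of these and have a fixed law.

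**Theorem 5 (Local minimax lower bounds).** *Fix the loadings of a Gaussian model.*

*(a) Suppose that $h^2:=p_m/\{T\sigma_{\min}^2(Q_m)\|J_m\|^2\}\le1$. Let $Q_m$ be replaced by an unknown element of*
$$\mathcal N=\{Q:\ 1'Q=0,\ Q'Q=Q_m'Q_m,\ \mathcal D(Q,Q_m)\le h\}.$$
*There is $c>0$, depending only on the ranks, such that for large $p_m$ every estimator $\hat Q$ with $k_r$ columns satisfies*
$$\sup_{Q\in\mathcal N}\mathbb P\{\mathcal D(\hat Q,Q)\ge ch\}\ge1/2 .$$
*The analogous bounds hold for $J_m$, $R_m$ and $C_m$.*

*(b) Let $\iota$ be the smallest eigenvalue of $\sum_m(J_m'J_m)\otimes(Q_m'Q_m)$. For every $k_rk_c\times T$ estimator $\hat{\mathbf G}$, with probability tending to one,*
$$\min_HT^{-1}\|H\hat{\mathbf G}-\mathbf G\|_F^2\ge\{2(1+\iota)\}^{-1}.$$

This has three consequences.

- Theorem 1 is minimax for $Q_m$ whenever $\omega_m\lesssim p_m$.
- Multiplying by $I\otimes P^\perp_{\tilde Q_m}$ shows that the loss in (4.2) is at least $\|J_m\|^2\sigma^2_{\min}(Q_m)\mathcal D^2(\tilde Q_m,Q_m)$, and symmetrically for $\tilde J_m$. So (4.2) is minimax whenever $\omega_m+\kappa_m\omega_{m_0}\lesssim p_m+q_m$.
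- Under the strength condition (L1) of LLC, $\iota\asymp\max_mS_m$. By (4.1), the loss in (b) is $O_P\{(1+\psi_{m_0})/S_{m_0}\}$. So $\hat G_t$ is minimax if the strongest group is the reference and $\psi_{m_0}\lesssim1$. Pooling the groups could then improve only the constant.

We do not claim that the second-order terms are optimal.

### 4.4 Nearly nested loading spaces

Consider the Gaussian model with two groups of size $p\times q$. Assume $k_c\le k_c^{(1)}$, so that $\mathrm{col}(J_1)$ can lie inside $\mathrm{col}(C_1)$. For $0\le\theta\le1/2$, let $\mathcal P(\theta)$ consist of the loadings such that:

- the eigenvalues of $Q_m'Q_m/p$, $R_m'R_m/p$, $J_m'J_m/q$ and $C_m'C_m/q$ lie in $[1/4,4]$;
- $\|P_{Q_m}P_{R_m}\|\le1/2$ for $m=1,2$;
- $\|P_{C_1}^\perp P_{J_1}\|\ge\theta$.

The last condition involves the largest principal angle, so the two column spaces may intersect. Put $g(x)=1/x+q/x^2$, with $g(0)=\infty$, and
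$$\varrho(\theta)=\frac1{Tq}+\min\Big\{\frac1T,\ g(Tpq\theta^2)\Big\}.$$

**Theorem 6 (Minimax rate under weak separation).** *Suppose that $(p+q+T)^2\lesssim pqT$. The estimator $\hat Q^\star$ of Section A, which does not use $\theta$, satisfies $\mathcal D^2(\hat Q^\star,Q_1)=O_P(\varrho(\theta))$ uniformly over $\theta$ and $\mathcal P(\theta)$. Conversely, for some $c>0$ and all large $p,q,T$,*
$$\inf_{\hat Q}\sup_{\mathcal P(\theta)}\mathbb P\{\mathcal D^2(\hat Q,Q_1)\ge c\varrho(\theta)\}\ge1/4 .$$

Thus $T^{-1}$ is the minimax rate exactly when $pq\theta^2\lesssim1+\sqrt{q/T}$. The rate $(Tq)^{-1}$ is attainable exactly when $\theta\gtrsim p^{-1/2}$.

# Supplementary Materials

## A Corrected Regression for Nearly Nested Loading Spaces

Unindexed quantities refer to group 1. Step 1 below uses the aggregated projection of Hu et al. (2025). Step 4 is corrected least squares for regression with measurement error (Fuller, 1987).

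1. Let $\hat W^{(m)}$ hold the leading right singular vectors of $\mathbf X_m$, as many as $\Phi_m$ has rows. Let $\hat W_G$ hold the leading $k_1$ eigenvectors of $P_{\hat W^{(1)}}+P_{\hat W^{(2)}}$, and $\hat W_F$ the leading $k_2$ eigenvectors of $P_{\hat W^{(1)}}-P_{\hat W_G}$. Put $\hat W=(\hat W_G,\hat W_F)$. Let $\hat{\mathsf U}$ hold the leading $r$ left singular vectors of $(X_1,\dots,X_T)$. Form the $r\times q$ matrices
$$\bar X_j=\hat{\mathsf U}'\sum_t\hat W_{tj}X_t,\qquad j=1,\dots,K .$$

2. Let $O_1$ hold the leading $r_1$ left singular vectors of $(\bar X_1,\dots,\bar X_{k_1})$, and complete it to an orthogonal matrix $(O_1,O_2)$. Stack the matrices $O_2'\bar X_j$, $j>k_1$, vertically. Let $O_3$ hold the leading $\ell_2$ left singular vectors of this stack, and let $\bar X_0$ be $O_3'$ times the stack.

3. Let $\bar X$ be the vertical stack of $\bar X_1,\dots,\bar X_K$. For $\phi=(H,B_1,\dots,B_{k_1})$, let $\mathcal A_0$ and $\mathcal A(\phi)$ be the matrices of the row operations
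$$\mathcal A_0\bar X=(O_2'\bar X_j)_{j\le k_1},\qquad \mathcal A(\phi)\bar X=(HO_1'\bar X_j+B_j\bar X_0)_{j\le k_1}.$$
Write $|\phi|^2:=\|\mathcal A(\phi)\|_F^2=k_1\|H\|_F^2+\sum_j\|B_j\|_F^2$. Define
$$[A,B]=\mathrm{tr}\{A(\bar X\bar X'-qI)B'\},\qquad \hat\gamma=\min_{|\phi|=1}[\mathcal A(\phi),\mathcal A(\phi)].$$

4. If $\hat\gamma\ge\tau:=T+\sqrt{qT}$, let $\hat\phi$ minimize $[\mathcal A_0-\mathcal A(\phi),\mathcal A_0-\mathcal A(\phi)]$. Otherwise set $\hat\phi=0$. Return $\hat Q^\star=\hat{\mathsf U}(O_1+O_2\hat H)$.

## B Proof of Theorems

From now on $E_t$ denotes the doubly centred error. Within a group, put
$$\lambda=\sqrt{Ts},\qquad \varepsilon=\sqrt{pq+T}/\lambda,\qquad \zeta^2=n+pqT/n .$$
By (L) and (R), $\varepsilon\to0$ and
$$\sqrt n\le\zeta\lesssim\varepsilon\lambda,\qquad \omega=\zeta^2n/\lambda^2\ge n^2/\lambda^2,\qquad 1\lesssim\omega\lesssim n .$$

Let $\mathsf U,\mathsf V,W$ be orthonormal bases of $\mathrm{col}(Q,R)$, $\mathrm{col}(J,C)$ and $\mathrm{col}(\Phi')$. By (F) and Lemma 1 of Section C, the following hold on an event of probability arbitrarily close to one:
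$$\begin{gathered}\sigma_{\min}(\Phi)\asymp\|\Phi\|\asymp\sqrt T,\qquad\|\mathbf E\|\lesssim\varepsilon\lambda,\qquad\sup_{\|u\|=\|v\|=\|w\|=1}|(v\otimes u)'\mathbf Ew|\lesssim\zeta,\\ \|(\mathsf V'\otimes I)\mathbf EW\|\lesssim\sqrt p,\qquad\|(I\otimes\mathsf U')\mathbf EW\|\lesssim\sqrt q,\\ \|(\mathsf V\otimes\mathsf U)'\mathbf E\|\lesssim\sqrt T,\qquad\|(\mathsf V\otimes\mathsf U)'\mathbf EW\|\lesssim1 .\end{gathered} \tag{B.1}$$
We work on such an event, chosen so that also $\max_m\mathcal D(\mathbf F_m',\mathbf F_1')\gtrsim1$. Constants may depend on its probability but not on the sweep.

Write $(Q_{[1]},J_{[1]})=(Q,J)$ and $(Q_{[2]},J_{[2]})=(R,C)$. For the current estimates, define
$$\delta=\max_i\max\{\mathcal D(\hat U_i,Q_{[i]}),\mathcal D(\hat V_i,J_{[i]})\},\qquad e_i=\|P_{\hat U_i}^\perp Q_{[i]}\|,\qquad f_i=\|P_{\hat V_i}^\perp J_{[i]}\| .$$
Choose orthonormal bases $U_i,V_i$ of the true spaces within $O(\delta)$ of $\hat U_i,\hat V_i$. By (L), their dual bases $U_i^\dagger,V_i^\dagger$ are bounded. For small $\delta$ we therefore have $\hat U_i^\dagger=U_i^\dagger+O(\delta)$ and $\hat V_i^\dagger=V_i^\dagger+O(\delta)$. Hence
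$$a_i:=\hat U_i^{\dagger\prime}Q_{[i]}=\{I+O(\delta)\}U_i'Q_{[i]},\qquad b_i:=\hat V_i^{\dagger\prime}J_{[i]}=\{I+O(\delta)\}V_i'J_{[i]} . \tag{B.2}$$

Set $\bar U_i=Q_{[i]}a_i^{-1}=U_i+O(\delta)$ and $\bar V_i=J_{[i]}b_i^{-1}=V_i+O(\delta)$, and define
$$A=\mathrm{diag}(b_1\otimes a_1,b_2\otimes a_2),\quad B=(\bar V_1\otimes\bar U_1,\bar V_2\otimes\bar U_2),\quad D=(\hat V_1^\dagger\otimes\hat U_1^\dagger,\hat V_2^\dagger\otimes\hat U_2^\dagger).$$
Then $\mathbf X=BA\Phi+\mathbf E$, $\hat{\mathbf Z}=D'\mathbf X$ and $D'B=I+N$. Here $N$ has zero diagonal blocks, and its $(j,i)$ block for $j\ne i$ is $(\hat V_j^{\dagger\prime}\bar V_i)\otimes(\hat U_j^{\dagger\prime}\bar U_i)$. Since $\hat U_j^{\dagger\prime}\hat U_i=0$, we have $\|\hat U_j^{\dagger\prime}Q_{[i]}\|\lesssim e_i$, and likewise $\|\hat V_j^{\dagger\prime}J_{[i]}\|\lesssim f_i$. Together with (B.1), this gives
$$\begin{gathered}\|A^{-1}\|\lesssim s^{-1/2},\qquad\|N\|\lesssim\delta^2,\qquad\|NA\|\lesssim\max_ie_if_i,\\ \|D'\mathbf E\|\lesssim\sqrt T+\zeta\delta,\qquad\|D'\mathbf EW\|\lesssim1+\zeta\delta .\end{gathered} \tag{B.3}$$

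***Proof of Theorem 1.*** Number the blocks as in Lemma 2, so that $\delta\lesssim\varepsilon$ initially. By Lemma 3(a), this bound holds at every sweep. Each recursion in Lemma 3 therefore contracts by a factor $O(\varepsilon)$, and $\lceil\log n\rceil$ sweeps eventually multiply its initial value by at most $n^{-2}$. By (L), the initial values are $O(\sqrt n)$ and the additive terms are $\gtrsim1/n$. So the initial values can be ignored after each third of the sweeps.

After the first third, $\delta\lesssim\sqrt n/\lambda$, and hence $\zeta\delta\lesssim\sqrt\omega$. After the second third, Lemma 3(b) gives
$$e_i\lesssim\frac{\sqrt{n/T}}{\sigma_{\min}(J_{[i]})},\qquad f_i\lesssim\frac{\sqrt{n/T}}{\sigma_{\min}(Q_{[i]})},\qquad\text{so}\qquad e_if_i\lesssim\frac{n}{T\sqrt s}=o(\sqrt s). \tag{B.4}$$
These bounds persist, so Lemma 3(c) applies throughout the last third. It gives
$$e_i^2\lesssim\frac{p+\omega}{T\|J_{[i]}\|^2},\qquad f_i^2\lesssim\frac{q+\omega}{T\|Q_{[i]}\|^2}.$$
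Since $\mathcal D(\hat U_i,Q_{[i]})\le e_i/\sigma_{\min}(Q_{[i]})$, and similarly for $\hat V_i$, it remains only to check the labels.

Write $\hat{\mathbf Z}=A\Phi+\Delta$, where $\Delta=NA\Phi+D'\mathbf E$. By (B.3) and (B.4),
$$\|NA\|^2\lesssim\omega/T,\qquad\|\Delta\|^2\lesssim T+\omega\lesssim n,\qquad\|\Delta W\|^2\lesssim\omega . \tag{B.5}$$
Thus $A^{-1}\hat{\mathbf Z}=\Phi+o(\sqrt T)$. The row spaces of the two score matrices are therefore within $o(1)$ of those of $\mathbf G$ and $\mathbf F$, and the criterion of Step 3 is $o(1)$ at the correct labels.

Because $\Phi_m$ is well conditioned, $\mathcal D(\mathbf G',\mathbf F_m')\gtrsim1$. So the criterion is $\gtrsim1$ for any choice that mixes global and local blocks. By (F), it is also $\gtrsim1$ when all chosen blocks are local. Step 3 therefore selects the correct labels. $\square$

***Proof of Theorem 2.*** Take $a=a_1$ and $b=b_1$ in group $m_0$. They have the stated form by (B.2). The errors of the scores are the columns of $\Delta$. Also
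$$\omega/T\lesssim\frac{pq+T}{Ts}+\frac{(p+q)^2}{T^2s}\lesssim1+\psi,$$
so (B.5) gives the bound for the average over $t$.

For a given $t$, the column $NA\Phi_{\cdot t}$ has squared norm $O_P(\omega/T)$. The remaining part satisfies
$$\|\hat U_i^{\dagger\prime}E_t\hat V_i^\dagger\|\lesssim\|\mathsf U'E_t\mathsf V\|+\delta\|E_t\| .$$
The proof of Theorem 1 gives $\delta^2\lesssim(p+q+\omega)/(Ts)$. By Lemma 1, the square of the right side is $O_P(1+\psi)$. This proves (4.1) and its local analogue.

For (4.2), write $0$ for $m_0$. Let $A_m$ be $b_1\otimes a_1$ in group $m$, so that $\hat{\mathbf Z}_1^{(m)}=A_m\mathbf G+\Delta_m$. By (B.2), $\|A_mA_0^{-1}\|^2\asymp\kappa_m$. We also have $S_m\le\kappa_mS_0$.

Put $\tilde{\mathbf G}=A_0^{-1}\hat{\mathbf G}=\mathbf G+A_0^{-1}\Delta_0$. Then $\tilde{\mathbf G}\tilde{\mathbf G}'\asymp TI$ and
$$\hat\Xi_mA_0-A_m=(\Delta_m-A_mA_0^{-1}\Delta_0)\,\tilde{\mathbf G}'(\tilde{\mathbf G}\tilde{\mathbf G}')^{-1}.$$
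By (B.5) and $n_m^2\le TS_m\omega_m$,
$$\|\Delta_m\tilde{\mathbf G}'\|^2\lesssim T\omega_m+n_mn_0/S_0\lesssim T(\omega_m+\kappa_m\omega_0).$$
Applying this to groups $m$ and $m_0$ yields
$$\|\hat\Xi_mA_0-A_m\|^2\lesssim(\omega_m+\kappa_m\omega_0)/T. \tag{B.6}$$

Next, $\hat{\mathbf G}\hat{\mathbf G}'\asymp T(bb'\otimes aa')$. Taking the two partial traces shows that $\Sigma\asymp\chi A_0A_0'$ for some scalar $\chi>0$. So Step 4 minimizes $\|(\Xi_J\otimes\Xi_Q-\hat\Xi_m)A_0\|_F$ up to a constant factor. The matrix $A_mA_0^{-1}$ is a Kronecker product and hence a competitor. By the triangle inequality, (B.6) holds with $\hat\Xi_J\otimes\hat\Xi_Q$ in place of $\hat\Xi_m$.

Finally, in group $m$,
$$\hat U_1a_1-Q=(\hat U_1\hat U_1^{\dagger\prime}-I)P^\perp_{\hat U_1}Q=O(e_1),$$
and likewise $\hat V_1b_1-J=O(f_1)$. Hence
$$\|(\hat V_1\otimes\hat U_1)A_m-J\otimes Q\|^2\lesssim e_1^2\|J\|^2+f_1^2\|Q\|^2\lesssim(p+q+\omega)/T .$$
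Combining this with the previous paragraph proves (4.2), since all ranks are bounded. $\square$

***Proof of Corollary 3.*** Assumption (E) follows from (E1) and (E2) of LLC, and (L) follows from their (L1) and (S1). By their Lemma 2, under their (F1) all sample second moments of the factors are within $o_P(1)$ of their expectations. Cross moments between different factor series have expectation zero. With (S1), this gives (F).

Fix a group, and put $\bar S=\|Q\|^2\|J\|^2$ and $\bar L=\|R\|^2\|C\|^2$. Discarding nonnegative terms from the definitions in Theorems 7 and 8 of LLC, and using $R(T,d)\ge1/T$, gives
$$\sqrt{\eta_{Q,m}\eta_{J,m}}\gtrsim\frac{\bar S}{TS},\qquad\sqrt{\Delta_{R,m}\Delta_{C,m}}\gtrsim\frac{pq\bar S}{L\bar L}\sqrt{\eta_{Q,m}\eta_{J,m}},$$
$$\Delta_G\ge\Delta_{G,m}\gtrsim\min(p,q)+\bar L(\Delta_{R,m}+\Delta_{C,m})+pq(\eta_{Q,m}+\eta_{J,m}).$$
Consequently,
$$\Delta_{G,m}\gtrsim\min(p,q)+\frac{pq\bar S}{Ts}\asymp\min(p,q)\Big\{1+\frac{(p+q)\bar S}{Ts}\Big\}. \tag{B.7}$$
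Their hypothesis $\Delta_{G,m}=o(S)$ thus gives $pq=o(Ts)$. Their (L1) gives $s\gtrsim\sqrt{pq}\to\infty$. Together these imply (R).

The same two facts give $\omega\lesssim p+q+T/s$. Their (R2) implies $p+q\lesssim\bar S$. So both $1+\psi$ and $(p+q+\omega)/T$ are at most a constant times the braces in (B.7). Both are therefore $O(\Delta_G/\underline p)$, and (4.1) gives the first claim.

The second loss is at most a constant times the left side of (4.2) divided by $S_{m_0}$. Their condition $S_{m_0}\lesssim S_m$ on the reference group gives $1+\kappa_m\lesssim\bar S_m/S_{m_0}$. The loss is therefore $O_P\{\Delta_G\bar S_m/(S_{m_0}^2\underline p)\}$. By definition $\Delta_{K,m}\gtrsim\Delta_G\bar S_m/S_{m_0}^2$, which proves the second claim. $\square$

***Proof of Theorem 4.*** Put $\nu=p_{m'}q_{m'}$. In group $m$ we have $\delta^2\lesssim n/\lambda^2\lesssim1/(pq)$. The matrix defining $\check Q_m$ is a rearrangement of $(\hat V_1^{\dagger\prime}\otimes I)\mathbf X_m\hat{\mathbf Z}_1^{(m')\prime}$. Also, $\hat{\mathbf Z}_1^{(m')}$ is a bounded matrix times $\mathbf X_{m'}$. We split $\mathbf X_m$ into its three parts.

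*Global part.* The singular values of $\mathbf G\hat{\mathbf Z}_1^{(m')\prime}$ are $\asymp T\sqrt\nu$. So this part has column space $\mathrm{col}(Q)$, and its $k_r$th singular value is $\gtrsim T\sqrt{pq\nu}$.

*Local part.* The hypothesis and Lemma 1(a) give $\|\mathbf F_m\mathbf X_{m'}'\|=O_P(T\sqrt{\rho_T\nu})$. Also $\|\hat V_1^{\dagger\prime}C\|\|R\|\lesssim\delta\sqrt{pq}\lesssim1$. So this part is $O_P(T\sqrt{\rho_T\nu})$.

*Error part.* Condition on factors for which the first relation in (B.1) holds. Lemma 1(a) and (c) give $\mathbb E\|x'\mathbf E_m\mathbf X_{m'}'\|^2\lesssim T\nu$ for each fixed unit vector $x$. The norm of this part is therefore at most a constant times
$$\|(\mathsf V'\otimes I)\mathbf E_m\mathbf X_{m'}'\|_F+\delta\|\mathbf E_m\mathbf X_{m'}'\|_F=O_P(\sqrt{pT\nu}).$$

Dividing the last two bounds by $T\sqrt{pq\nu}$ and squaring proves the theorem. $\square$

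***Proof of Theorem 5.*** The Varshamov–Gilbert bound and the inequalities of Fano, Le Cam and Pinsker, used here and below, are in Chapter 2 of Tsybakov (2009).

(a) Let $u,w$ be left and right singular vectors of $Q_m$ for its smallest singular value $\sigma$. The space $\mathrm{col}(1,Q_m)^\perp$ has dimension $p'=p-k_r-1$. By the Varshamov–Gilbert bound, it contains at least $2^{p'/8}$ unit vectors $x$ with pairwise squared distances at least $1/2$. For $\gamma=c_1h$ with $c_1\le1/2$, set
$$Q_x=Q_m+\sigma\{(\sqrt{1-\gamma^2}-1)u+\gamma x\}w' .$$
Then $Q_x\in\mathcal N$, and $\mathcal D(Q_x,Q_{\tilde x})\ge\gamma\|x-\tilde x\|/\sqrt2\ge\gamma/2$ for $x\ne\tilde x$.

Even if the factors and main effects are revealed, the Kullback–Leibler divergence between two of these models is
$$\tfrac12T\sigma^2\gamma^2\|x-\tilde x\|^2\|J\|_F^2\le2k_cc_1^2p .$$
For small $c_1$ and large $p$, Fano's inequality gives the claim with $c=c_1/4$.

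(b) Reveal the local factors and main effects. The posterior laws of the columns of $\mathbf G$ are then independent normal laws with covariance $\{I+\sum_m(J_m'J_m)\otimes(Q_m'Q_m)\}^{-1}$. Let $x$ be a unit eigenvector for $\iota$. For every $H$,
$$\|H\hat{\mathbf G}-\mathbf G\|_F^2\ge\|P^\perp_{\hat{\mathbf G}'}\mathbf G'x\|^2 .$$
Under the posterior, $1+\iota$ times the right side is noncentral chi-squared with at least $T-k_rk_c$ degrees of freedom. It dominates the central law, so it exceeds $T/2$ with probability tending to one. $\square$

***Proof of Theorem 6.*** Put $\lambda^2=pqT$ and $\sigma=\lambda\theta$. By hypothesis $n\lesssim\lambda$, and so $\zeta\sqrt n/\lambda\lesssim1$. All bounds below hold with probability arbitrarily close to one, uniformly over the class.

*Compression.* In orthonormal coordinates for $1_p^\perp$ and $1_q^\perp$, the centred errors are standard normal. We use Theorem 3 of Cai and Zhang (2018). For a matrix of rank $k$, size $d_1\times d_2$ and $k$th singular value $\sigma_k$, observed in standard normal noise, it states that the leading left singular space satisfies
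$$\mathbb E\mathcal D^2\lesssim d_1(\sigma_k^2+d_2)/\sigma_k^4 .$$

By row separation and the law of large numbers, the signals in $\mathbf X$ and $(X_1,\dots,X_T)$ have ranks $K$ and $r$, with all nonzero singular values $\asymp\lambda$. The same holds in group 2. Hence
$$\mathcal D(\hat{\mathsf U},\mathsf U)\lesssim\sqrt p/\lambda,\qquad\mathcal D(\hat W^{(m)},\Phi_m')\lesssim\sqrt T/\lambda .$$
The matrix $P_{\Phi_1'}+P_{\Phi_2'}$ has eigenvalue 2 on $\mathrm{col}(\mathbf G')$, and its other eigenvalues are at most $1+o(1)$. So $\hat W=W+O(\sqrt T/\lambda)$, where $W$ is an orthonormal basis of $\mathrm{col}(\Phi_1')$ whose first $k_1$ columns span $\mathrm{col}(\mathbf G')$.

Let $\bar G_j=\sum_t\hat W_{tj}G_t$ and $\bar F_j=\sum_t\hat W_{tj}F_t$. The square matrices $\mathbf G\hat W_G$ and $\mathbf F\hat W_F$ have singular values $\asymp\sqrt T$. Since $\|\mathbf FP_{\mathbf G'}\|\lesssim1$ and $T\lesssim\lambda$,
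$$\|\bar F_j\|\lesssim1\quad(j\le k_1),\qquad\|\bar G_j\|\lesssim T/\lambda\quad(j>k_1). \tag{B.8}$$
The signal in $\bar X_j$ is $\Theta_j=\hat{\mathsf U}'(Q\bar G_jJ'+R\bar F_jC')$. Let $\Theta$ be the stack of these matrices.

Replacing $\hat{\mathsf U},\hat W$ by $\mathsf U,W$ changes the noise $\bar X-\Theta$ by $O(\zeta\sqrt n/\lambda)=O(1)$. After this replacement the noise is an orthogonal matrix times a standard normal matrix with $rK$ rows. Splitting it along $\mathrm{col}(J,C)$ and its complement gives
$$\bar X\bar X'-qI=\tilde\Theta\tilde\Theta'+O(\sqrt q),\qquad\tilde\Theta:=\bar XP_{(J,C)}=\Theta+O(1). \tag{B.9}$$

*The target coefficient.* By (B.8),
$$(\bar X_1,\dots,\bar X_{k_1})=\hat{\mathsf U}'Q(\bar G_1J',\dots,\bar G_{k_1}J')+O(\sqrt{pq}).$$
The first term has $r_1$ singular values $\asymp\lambda$. So $\mathrm{col}(\hat{\mathsf U}'Q)=\mathrm{col}(O_1+O_2H_*)$ for some $H_*=O(T^{-1/2})$. It follows that
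$$\mathcal D(\hat Q^\star,Q)\lesssim\|\hat H-H_*\|+(Tq)^{-1/2}. \tag{B.10}$$

We now have $\|O_2'\hat{\mathsf U}'Q\|\lesssim\sqrt{p/T}$. With (B.8), this shows that the global part of $O_2'\Theta_j$ is $O(1)$ for $j>k_1$. By row separation, $O_2'\hat{\mathsf U}'R$ has singular values $\asymp\sqrt p$. The stack in Step 2 of Section A thus has signal $\Psi C'+O(1)$, where $\Psi$ has $\ell_2$ singular values $\asymp\sqrt{pT}$. Its noise is $O(\sqrt q)$.

Hence $\mathcal D(O_3,\Psi)=o(1)$. The signal in $\bar X_0$ is $\Psi_0C'+O(1)$, where $\Psi_0=O_3'\Psi$ is square with singular values $\asymp\sqrt{pT}$.

Since $(O_2'-H_*O_1')\hat{\mathsf U}'Q=0$, for $j\le k_1$ we can write
$$(O_2'-H_*O_1')\Theta_j=B_{j*}\Psi_0C',\qquad B_{j*}=O(T^{-1/2}).$$
Put $\phi_*=(H_*,B_{1*},\dots,B_{k_1*})$ and $\mathcal A_*=\mathcal A_0-\mathcal A(\phi_*)$. Then
$$\|\mathcal A_*\|\lesssim1,\qquad\|\mathcal A_*\tilde\Theta\|\lesssim1 . \tag{B.11}$$

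*Curvature.* Up to $O(|\phi|)$, the blocks of $\mathcal A(\phi)\tilde\Theta$ are $\Upsilon_j=HO_1'\Theta_j+B_j\Psi_0C'$. Multiplying them on the right by $P_C^\perp$ gives
$$\sum_j\|\Upsilon_j\|_F^2\ge\sum_j\|HO_1'\hat{\mathsf U}'Q\bar G_jJ'P_C^\perp\|_F^2\gtrsim pT\|H\|_F^2\|P_C^\perp J\|_F^2\gtrsim\sigma^2\|H\|_F^2 .$$
Also $\lambda\|B_j\|\lesssim\|\Upsilon_j\|+\lambda\|H\|$. Multiplying this by $\theta$, we obtain $\sum_j\|\Upsilon_j\|_F^2\gtrsim\sigma^2|\phi|^2$. By (B.9),
$$\hat\gamma\ge c\sigma^2-O(\sqrt q). \tag{B.12}$$

*Upper bound.* Note that $\sqrt q=o(\tau)$ and $g(\tau)\asymp1/T$. If $\hat\gamma<\tau$, then $\|\hat H-H_*\|^2=\|H_*\|^2\lesssim1/T$. In this case (B.12) gives $\sigma^2\lesssim\tau$, so that $1/T\lesssim g(\sigma^2)$.

If $\hat\gamma\ge\tau$, put $x=\hat\phi-\phi_*$ and $u^2=[\mathcal A(x),\mathcal A(x)]\ge\hat\gamma|x|^2$. By (B.9), $\|\mathcal A(x)\tilde\Theta\|_F\lesssim u$. The normal equations, (B.9) and (B.11) give
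$$u^2=[\mathcal A(x),\mathcal A_*]\lesssim u+\sqrt q\,|x|\le u\big(1+\sqrt{q/\hat\gamma}\big).$$
Hence $|x|^2\le u^2/\hat\gamma\lesssim g(\hat\gamma)$. By (B.12), $\hat\gamma\gtrsim\max(\tau,\sigma^2)$.

In both cases $\|\hat H-H_*\|^2\lesssim\min\{1/T,g(\sigma^2)\}$. With (B.10), this proves the upper bound.

*Lower bound.* Apply Theorem 5(a) at loadings for which the columns of $(Q_m,R_m)/\sqrt p$ and of $(J_m,C_m)/\sqrt q$ are orthonormal. This gives the term $1/(Tq)$.

For the other term, fix group 2. In group 1, take $(Q_0,R)/\sqrt p$ and $C/\sqrt q$ with orthonormal, zero-sum columns. Let $J_0$ be the first $k_c$ columns of $C$, and let $\mathrm e$ denote a first coordinate vector. Set
$$Q_h=Q_0+hR\,\mathrm e\mathrm e',\qquad J=J_0+\theta\sqrt q\,x\mathrm e' .$$
Draw $x$ from $N(0,4I/q')$ on the space $\mathrm{col}(1,C)^\perp$, of dimension $q'$. We have $\|P_C^\perp P_J\|=\theta\|x\|/\sqrt{1+\theta^2\|x\|^2}$. So for $h\le1/2$ the loadings belong to $\mathcal P(\theta)$ whenever $4/3\le\|x\|^2\le9$, an event whose probability tends to one.

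We compare the mixture laws under $Q_h$ and $Q_0$. With $F_t^*=F_t+h(\mathrm e\mathrm e'G_t,\,0)$,
$$Q_hG_tJ'+RF_tC'=Q_0G_tJ_0'+RF_t^*C'+\theta\sqrt q\,Q_hG_t\mathrm e\,x' .$$
Reveal all $G_t$, all $F_t^*$ and the main effects. They contribute $Tk_ch^2/2$ to the Kullback–Leibler divergence. Given them, group 2 contributes nothing.

Subtract the known terms from the data of group 1 and stack over $t$. What remains is $(u+w)x'$ plus standard normal noise, where
$$u=\theta\sqrt q\,(Q_0G_t\mathrm e)_t,\qquad w=h\theta\sqrt q\,(G_{t,11}R\,\mathrm e)_t,\qquad u'w=0 .$$
In suitable coordinates, $q'$ columns are independent $N\{0,I+4(u+w)(u+w)'/q'\}$ vectors, and the others are pure noise. Put $\alpha=4\|u\|^2/q'$ and $\beta=4\|w\|^2/q'$. The conditional divergence from the case $h=0$ is
$$\frac{q'}2\Big\{\beta-\log\Big(1+\frac\beta{1+\alpha}\Big)\Big\}\le\frac{q'}2\,\beta\min(1,\alpha+\beta),$$
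where we used $\log(1+y)\ge y/(1+y)$.

After taking expectations, the total divergence is $\lesssim h^2\{T+\min(\sigma^2,\sigma^4/q)\}$. It is at most $1/8$ for $h^2=c\min\{1/T,g(\sigma^2)\}$ with $c$ small. Moreover $\mathcal D(Q_h,Q_0)\ge h/2$. By the inequalities of Pinsker and Le Cam, every estimator errs by at least $h/4$ with probability at least $3/8$ under one of the two mixtures. Removing the $o(1)$ prior mass outside $\mathcal P(\theta)$ completes the proof. $\square$

## C Auxiliary Results and Proofs

**Lemma 1 (Bounds for the errors).** *Under (E), the following hold.*

*(a) For every fixed matrix $A$, $\mathbb E\{\mathrm{tr}(A'\mathbf E)\}^2\lesssim\|A\|_F^2$.*

*(b) We have $\|\mathbf E\|^2=O_P(pq+T)$ and $\|E_t\|^2=O_P(p+q)$. The supremum in (B.1) is $O_P(\zeta)$.*

*(c) For $m\ne m'$ and fixed unit vectors $x,y$, $\mathbb E(x'\mathbf E_m\mathbf E_{m'}'y)^2\lesssim T$.*

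***Proof of Lemma 1.*** Centring is an orthogonal projection in each mode, so it suffices to treat the uncentred errors.

(a) For one process and one lag $w$, the linear form is a combination of independent innovations and has variance $\lesssim a_w^2\|A\|_F^2$. Sum over processes and lags by Minkowski's inequality.

(b) For a matrix $\Xi$ with independent centred entries, Latała (2005) proves that
$$\mathbb E\|\Xi\|\lesssim\max_i\Big(\sum_j\mathbb E\Xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\Xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\Xi_{ij}^4\Big)^{1/4}.$$
For size $d_1\times d_2$ and bounded fourth moments, this is $\lesssim\sqrt{d_1+d_2}$. Apply it to each lag of $\Sigma_\epsilon\circ\epsilon_t$ and sum over lags. The two low-rank parts of the error have expected squared Frobenius norm $O(1)$ at each time.

This gives the bound on $E_t$. It also shows that the three unfoldings of the error array have squared norms $O_P(pq+T)$, $O_P(pT+q)$ and $O_P(qT+p)$. The supremum in (B.1) is at most the norm of each unfolding. The smallest of these three orders is $\lesssim\zeta^2$.

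(c) Write $\mathbf E_m=\Pi_m\mathbf G_e+\mathbf E_m^\circ$ with $\Pi_m=J_{e,m}\otimes Q_{e,m}$, and expand the product. Three of the four terms are inner products of independent centred vectors in $\mathbb R^T$. Their covariance matrices are bounded by the argument for (a), so each term has second moment $O(T)$.

Since $\Pi_m\Pi_{m'}'=0$, the fourth term equals $x'\Pi_m(\mathbf G_e\mathbf G_e'-TI)\Pi_{m'}'y$. With vectorized innovations,
$$\mathbf G_e\mathbf G_e'-TI=\sum_{w,w'}a_wa_{w'}\sum_t\big(\xi_{t-w}\xi_{t-w'}'-1_{\{w=w'\}}I\big).$$
Each entry of the inner sum adds $T$ uncorrelated centred variables of bounded variance. Minkowski's inequality gives the claim. $\square$

**Lemma 2 (Accuracy of the splitting step).** *Under (L), (R) and (B.1), Step 1 gives $\delta\lesssim\varepsilon$ for one of the two orderings of the blocks.*

***Proof of Lemma 2.*** The matrix $(V_1\otimes U_1,V_2\otimes U_2)$ consists of columns of $(V_1,V_2)\otimes(U_1,U_2)$. By (L), its smallest singular value is $\gtrsim1$. Hence $\sigma_K(\mathbf X-\mathbf E)\gtrsim\lambda$. The signal space therefore has an orthonormal basis $\Lambda_1,\dots,\Lambda_K$ with $\|\hat\Lambda_j-\Lambda_j\|_F\lesssim\varepsilon$.

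For a unit vector $u\in\mathrm{col}(Q,R)$,
$$\sum_j\|\Lambda_j'u\|^2=\|(I\otimes u')P_{\mathbf X-\mathbf E}\|_F^2\ge\max_i\|U_i'u\|^2\gtrsim1 .$$
The column side is symmetric. For suitable bases we thus have $\hat{\mathsf U}=\mathsf U+O(\varepsilon)$, $\hat{\mathsf V}=\mathsf V+O(\varepsilon)$ and $\tilde\Lambda_j=\mathsf U'\Lambda_j\mathsf V+O(\varepsilon)$.

Consider the quadratic form in (3.1) on $\{\mathrm{tr}A=0\}$, with $\mathsf U'\Lambda_j\mathsf V$ in place of $\tilde\Lambda_j$. By Section 3.1, its null space is a line. The form depends continuously on the orthonormal bases $\mathsf U'U_i$, $\mathsf V'V_i$ and $(\mathsf U'\Lambda_j\mathsf V)_j$. These have fixed dimensions, and under the separation in (L) they range over a compact set. So the second smallest eigenvalue of the form is $\gtrsim1$.

It follows that $(\hat A,\hat B)$ is within $O(\varepsilon)$ of a unit null vector $(A_*,B_*)$. Here $A_*=\gamma_1\Pi+\gamma_2(I-\Pi)$, where $\Pi$ projects onto $\mathrm{col}(\mathsf U'U_1)$ along $\mathrm{col}(\mathsf U'U_2)$. The matrix $B_*$ has the same form. Both projectors are bounded, and $r_1\gamma_1+r_2\gamma_2=0$. So $\gamma_1$ and $\gamma_2$ have opposite signs, and $|\gamma_i|\asymp1$.

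The resolvent of $A_*$ is $\Pi/(z-\gamma_1)+(I-\Pi)/(z-\gamma_2)$. It is bounded outside the open discs of radius $\min_i|\gamma_i|/2$ around $\gamma_1$ and $\gamma_2$. The spectrum of $\hat A$ therefore lies in these discs. Integrating the resolvent over their boundaries shows that the spectral projectors of $\hat A$ are within $O(\varepsilon)$ of $\Pi$ and $I-\Pi$. Their ranges have the correct dimensions and lie within $O(\varepsilon)$ of the true ranges. The same argument applies to $\hat B$. $\square$

**Lemma 3 (Effect of one sweep).** *Assume (L), (R), (B.1) and $\delta=o(1)$, and put $\upsilon=\sqrt p+\sqrt\omega+\zeta\delta$. One sweep of Step 2 gives:*

*(a) $\delta^{\rm new}\lesssim(\delta+\varepsilon)\delta+\sqrt n/\lambda$;*

*(b) $e_i^{\rm new}\lesssim\delta e_i+\upsilon/\{\sqrt T\sigma_{\min}(J_{[i]})\}$;*

*(c) $e_i^{\rm new}\lesssim\delta e_i+\upsilon/(\sqrt T\|J_{[i]}\|)$, provided that $\max_je_jf_j=o(\sqrt s)$.*

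*Parts (b) and (c) hold for $f_i$ with rows and columns exchanged.*

***Proof of Lemma 3.*** Put $\tilde E=(I+N)^{-1}D'\mathbf E$ and $\Gamma=A\Phi W$. Then $\|\Gamma^{-1}\|\lesssim1/\lambda$ and
$$\hat{\mathbf Z}=(I+N)\Gamma(W'+\Gamma^{-1}\tilde E).$$
Let $\tilde W=(W'+\Gamma^{-1}\tilde E)^+$. By (B.3), $\|\tilde W-W\|\lesssim(\sqrt T+\zeta\delta)/\lambda=o(1)$. Since $\mathbf X=B(A\Phi+\tilde E)+\mathbf E-B\tilde E$, we obtain
$$\hat{\mathbf Z}^+=\tilde W\Gamma^{-1}(I+N)^{-1},\qquad\mathbf X\hat{\mathbf Z}^+=\{B+(\mathbf E-B\tilde E)\tilde W\Gamma^{-1}\}(I+N)^{-1}. \tag{C.1}$$
The matrix in braces is $O(1)$.

By (B.1), for $j=1,2$,
$$\|(\hat V_j^{\dagger\prime}\otimes I)\mathbf E\tilde W\|\lesssim\sqrt p+\zeta\delta+\zeta\|\tilde W-W\|\lesssim\upsilon .$$
The blocks of $D'\mathbf E\tilde W$ are bounded matrices times these, so $\|\tilde E\tilde W\|\lesssim\upsilon$ as well.

Let $x$ be the $K\times r_i$ matrix equal to $z_i\otimes I_{r_i}$ in block $i$ and zero in the other block. Put $v=\hat V_i^\dagger z_i$. The first matrix in (3.2) is $Y=(v'\otimes I)\mathbf X\hat{\mathbf Z}^+x$. Because $\hat V_i^{\dagger\prime}\bar V_i=I$, we have $(v'\otimes I)Bx=\bar U_i$. Insert $(I+N)^{-1}x=x-(I+N)^{-1}Nx$ into (C.1). For every matrix $h$ with $r_i$ rows, this gives
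$$\|(Y-\bar U_i)h\|\lesssim\|Nxh\|+\upsilon\|\Gamma^{-1}xh\| . \tag{C.2}$$

Taking $h=I$ gives $\|Y-\bar U_i\|\lesssim\delta^2+\upsilon/\lambda=o(1)$. So $Y$ has full rank. Together with the symmetric bound for the column update, this proves (a).

Next take $h=a_i$, so that $\bar U_ih=Q_{[i]}$. With $j\neq i$,
$$\|Nxa_i\|=\|\hat V_j^{\dagger\prime}\bar V_iz_i\|\,\|\hat U_j^{\dagger\prime}Q_{[i]}\|\lesssim\delta e_i,\qquad\|\Gamma^{-1}xa_i\|\lesssim\|b_i^{-1}z_i\|/\sqrt T .$$
Therefore
$$e_i^{\rm new}\le\|Ya_i-Q_{[i]}\|\lesssim\delta e_i+\upsilon\|b_i^{-1}z_i\|/\sqrt T . \tag{C.3}$$
By (B.2), $\|b_i^{-1}\|\lesssim1/\sigma_{\min}(J_{[i]})$, which proves (b).

Under the condition in (c), (B.3) gives $\|A^{-1}NA\|=o(1)$. Rewrite (C.1) as
$$\hat{\mathbf Z}^+=\tilde W(\Phi W)^{-1}(I+A^{-1}NA)^{-1}A^{-1}.$$
It follows that, uniformly in $z$,
$$\|\hat W_i(z\otimes I)\|_F\asymp T^{-1/2}\|b_i^{-1}z\|\,\|a_i^{-1}\|_F .$$
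The minimizer $z_i$ thus satisfies $\|b_i^{-1}z_i\|\lesssim1/\|b_i\|\asymp1/\|J_{[i]}\|$. Substituting this into (C.3) proves (c). $\square$
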